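# Antithetic variates for Gaussian maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal antithetic problem of del Baño Rollin and Lázaro-Camí for payoffs that depend on the largest component of a standard Gaussian vector $\xi\in\mathbb R^N$. For $A\in O(N)$, we prove that $(\max\xi,\max A\xi)$ dominates $(\max\xi,\max(-\xi))$ in the concordance order if and only if every row sum and every column sum of $A$ is at least $-1$. For a monotone payoff of the maximum, no such matrix beats the classical antithetic $-\mathrm{Id}$ or gives a correlation below $-1/N$. Over the whole of $O(N)$, we find the exact exponential rate of the smallest joint distribution function at positive thresholds. We also show that $-\mathrm{Id}$ is optimal in $O(N)$ for the maximum itself, and construct a monotone payoff of the maximum for which it is not.

## 1 Introduction

A Monte Carlo price is an estimate of $\mathrm E[f(\xi)]$, where $f$ is a payoff and $\xi\sim\mathcal N(0,\mathrm{Id}_N)$ drives the underlying assets. The antithetic method of Hammersley and Morton [5] pairs each sample $\xi$ with $-\xi$. Del Baño Rollin and Lázaro-Camí [2] proposed pairing it with $A\xi$ for an orthogonal matrix $A$. Since

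$$\operatorname{Var}\Big[\frac{f(\xi)+f(A\xi)}2\Big]=\frac12\big(\operatorname{Var}[f(\xi)]+C_f(A)\big),\qquad C_f(A):=\operatorname{Cov}\big(f(\xi),f(A\xi)\big),$$

the ***optimal antithetic*** is a minimiser of $C_f$ on $O(N)$. They search for it by simulated annealing, and set the goal of describing it for baskets, cliquets and Himalaya options. Their search improves on $-\mathrm{Id}$ for a covariance swap option, but not for an Asian option. To know that nothing better exists, one needs a lower bound for $C_f$.

We give sharp lower bounds for monotone functions of the best or the worst of $N$ returns, which are the building blocks of Himalaya options and Napoleon cliquets. For these payoffs $C_f(A)$ is governed by

$$\Gamma_A(s,t):=P(\max\xi\le s,\ \max A\xi\le t),$$

the Gaussian measure of the intersection of two orthants. For $A=-\mathrm{Id}$ the intersection is a cube. Our main result is that

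$$\Gamma_A(s,t)\ \ge\ \Gamma_{-\mathrm{Id}}(s,t)=\big(\Phi(s)+\Phi(t)-1\big)_+^N\qquad\text{for all }s,t\in\mathbb R\tag{1.1}$$

holds exactly when $A$ belongs to

$$\mathcal C_N:=\{A\in O(N)\mid\text{every row sum and every column sum of }A\text{ is}\ge-1\}.$$

This set has non-empty interior. It contains every change of signs of the components, and every matrix that reverses the average of the components. A general payoff involves all pairs $(s,t)$, and the difficulty lies in the pairs with $s\ne t$.

### 1.1 Contents

Section 2 reviews the known Gaussian inequalities that bear on (1.1). Section 3 solves a one-dimensional extremal problem, which Section 4 turns into an inequality for two orthants in arbitrary position.

Section 5 contains the results on antithetics. We first prove the characterisation above and deduce that $-\mathrm{Id}$ is optimal in $\mathcal C_N$ for every monotone payoff of the maximum. For returns with a common nonnegative correlation, we prove the same among the matrices that reverse the average. We then treat the whole group $O(N)$.

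Section 6 gives applications, and examples showing that neither the restriction on $A$ nor the restriction on $f$ can be dropped.

### 1.2 Notation

Throughout, $N\ge2$ and $\gamma$ is the law of $\xi$. The standard normal density and distribution function are $\varphi$ and $\Phi$. For $x\in\mathbb R^N$, we write $\max x$ for its largest component and $\bar x$ for the average of its components. We put $\mathbf 1=(1,\dots,1)^\top$ and $\mathbf n=\mathbf 1/\sqrt N$. For $a>0$ and $0<b\le\infty$, let

$$Z(a,b):=\min_{\kappa\in\mathbb R}\int_{-b}^a e^{\kappa x}\varphi(x)\,dx .$$

For finite $b$ we have $Z(a,b)=Z(b,a)$. Moreover $Z(a,b)\le\Phi(a)+\Phi(b)-1$, with equality only if $a=b$.

## 2 Gaussian correlation inequalities

In dimension one, (1.1) is the Fréchet–Hoeffding bound. Its role in antithetic sampling, and that of the concordance order (the pointwise order of joint distribution functions), is discussed in [1]. Slepian's inequality [15] does not give (1.1). Indeed, all matrices with $A\mathbf 1=-\mathbf 1$ have the same sum of entries, so no two of them are entrywise comparable.

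Royen [14] proved the Gaussian correlation inequality for symmetric convex sets. Nakamura and Tsuji [12] extended it to centred convex sets; see also [9]. The closest work to ours is Mulgund's solution of the weak simplex conjecture [10], refined in [11]. It uses the following inequality [10, Lemma 4.1]. If $X$ is a Gaussian vector with standard components, and the $f_i\ge0$ are bounded, log-concave and satisfy $\mathrm E[X_if_i(X_i)]=0$, then

$$\mathrm E\prod_i f_i(X_i)\ge\prod_i\mathrm E f_i(X_i).$$

Centring half-lines by exponential tilts, as in [10], one obtains $\Gamma_A(s,t)\ge\big(Z(s,\infty)Z(t,\infty)\big)^N$ for $s,t>0$. For small thresholds the base of this bound is of order $st$. We show that the optimal base is $Z(s,t)$, which is of order $\min(s,t)$.

These inequalities apply to every covariance matrix, whereas (1.1) depends on orthogonality. To see this, let $\zeta$ be an independent copy of $\xi$ and put $\xi'=\zeta-(\bar\zeta+\bar\xi)\mathbf 1$. Then $\xi'$ is standard, its average is $-\bar\xi$, and $\operatorname{Cov}(\xi_i,\xi'_j)=-1/N$. With $\varepsilon=\Phi(-s)\to0$, the Bonferroni inequalities give

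$$P(\max\xi\le s,\ \max\xi'\le s)=1-2N\varepsilon+N(N-1)\varepsilon^2+o(\varepsilon^2),$$

which is eventually smaller than $(1-2\varepsilon)^N$.

We borrow the use of exponential tilts from [10]. Differentiating a Gaussian measure along dilations is familiar from [8]. The comparison of log-concave densities by their sign changes is classical [4, 7]. Apart from elementary facts, our proofs need only Prékopa's theorem [13]: a marginal of a log-concave function is log-concave.

## 3 Truncated normal laws

Fix $a>0$. We call a probability density $q$ on $\mathbb R$ ***$a$-admissible*** if it has mean zero, vanishes on $(a,\infty)$, and $q/\varphi$ is log-concave. We will bound the variance of $q$ from below in terms of $q(a)$.

For $0<b\le\infty$, let $\kappa=\kappa(b)$ be the minimiser in the definition of $Z(a,b)$. Then

$$q_b(x):=Z(a,b)^{-1}e^{\kappa x}\varphi(x)\mathbf 1_{[-b,a]}(x)$$

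is $a$-admissible. In this section $\mathrm E$ is the expectation under $q_b$, and primes are derivatives in $b$. Put $p=q_b(a)$ and $v=\mathrm E[x^2]$. For finite $b$, also put

$$r=q_b(-b),\qquad T(x)=(x+b)(a-x),\qquad c=\frac{\mathrm E[xT]}{\mathrm E[T]},\qquad\beta=\frac{v-bc}{p}.$$

These are smooth functions of $(a,b)$ by the implicit function theorem. Note that $\mathrm E[T]=ab-v>0$.

**Lemma 1.**

**(i)** *The function $p$ increases strictly from $0$ to $p(\infty)$, we have $v(b)\to v(\infty)$ as $b\to\infty$, and $v'=\beta p'$.*

**(ii)** *The ratio $v/p$ decreases strictly on $(0,a]$ and increases strictly on $[a,\infty)$. Moreover $\beta(a)=v(a)/p(a)\ge\frac23a^3$.*

**(iii)** *The function $\beta$ is nondecreasing on $[a,\infty)$.*

**Proof.** (i) For a fixed polynomial $w$,

$$(\mathrm E[w])'=\kappa'\,\mathrm E[xw]+r\big(w(-b)-\mathrm E[w]\big).$$

Taking $w=x$ gives $\kappa'=br/v$. Hence

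$$\frac{p'}p=a\kappa'-r=\frac rv(ab-v)>0 .$$

The definition of $c$ reads $\mathrm E[x^3]=(a-b)v-c(ab-v)$. Taking $w=x^2$, we get

$$v'=\frac rv\big(b\,\mathrm E[x^3]+b^2v-v^2\big)=\frac rv(ab-v)(v-bc)=\beta p'.$$

For $b<a$ we have $\kappa<\kappa(a)=0$, so $q_b$ decreases on $[0,a]$. Thus $pa^2/2\le\mathrm E[x_+]=\mathrm E[x_-]\le b$, and $p\to0$ as $b\to0$.

Truncating a law on the left raises its mean, so $\kappa(b)\le\kappa(\infty)$. The increasing limit of $\kappa(b)$ centres the law on $(-\infty,a]$, and therefore equals $\kappa(\infty)$. The limits of $p$ and $v$ follow.

(ii) Put $\ell=(a+b)/2$, $d=(b-a)/2$ and $y=x+d$. Then $T=\ell^2-y^2$, and $y$ has a density proportional to $e^{\theta y}\varphi(y)$ on $[-\ell,\ell]$, where $\theta=\kappa+d$. Given $|y|$, the conditional mean of $y$ is $|y|\tanh(\theta|y|)$. Since $\mathrm E[y]=d$, the number $\theta$ has the sign of $d$. Furthermore

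$$\mathrm E[xT]=-\operatorname{Cov}(y,y^2)=-\operatorname{Cov}\big(|y|\tanh(\theta|y|),\,y^2\big)$$

has the sign of $-\theta$. So $c$ has the sign of $a-b$. The claims follow from $(v/p)'=-bc\,p'/p^2$ and

$$\beta(a)=\frac1{\varphi(a)}\int_{-a}^ax^2\varphi(x)\,dx .$$

(iii) By (i), $(bc)'=(v-\beta p)'=-\beta'p$. We must therefore show that $(bc)'\le0$ for $b\ge a$. Differentiating the identity $\int_{-b}^a(x-c)\,T\,e^{\kappa x}\varphi\,dx=0$ gives

$$c'\,\mathrm E[T]=\kappa'\,\mathrm E[(x-c)^2T]-v-ac .$$

Consequently

$$(bc)'\,\mathrm E[T]=\frac{b^2r}{v}\,\mathrm E[(x-c)^2T]-v(b+c).\tag{3.1}$$

Let $b\ge a$, so that $\theta\ge0$. Then

$$b+c=\ell+\frac{\mathrm E[yT]}{\mathrm E[T]}\ge\ell .$$

Also $q_b(a)\ge q_b(-b)$, so $q_b\ge r$ on $[-b,a]$ by log-concavity. Since $c$ minimises $z\mapsto\mathrm E[(x-z)^2T]$,

$$\mathrm E[(x-c)^2T]\le\mathrm E[x^2T]=\ell^2v-\mathrm E[x^2y^2]\le\ell^2v-rK,$$

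where

$$K=\int_{-\ell}^{\ell}(y-d)^2y^2\,dy=\tfrac25\ell^5+\tfrac23d^2\ell^3 .$$

Now $r(\ell^2v-rK)\le\ell^4v^2/(4K)$, and

$$4K-\ell^3b^2=\tfrac1{15}\ell^3(3\ell-5d)^2\ge0 .$$

Hence the first term on the right of (3.1) is at most $v\ell$, which is at most $v(b+c)$. ∎

**Lemma 2.** *Let $a\le b<\infty$, and let $q$ be an $a$-admissible density with variance $v_q$. Then*

$$v_q-v(b)\ \ge\ \beta(b)\,\big(q(a)-p(b)\big).\tag{3.2}$$

*For $b=a$ this reads $v_q\ge\beta(a)q(a)$, and equality then forces $q=q_a$ almost everywhere.*

**Proof.** For $0<u\le\infty$, put $L(u)=v(u)-\beta(b)p(u)$. By Lemma 1 (i) and (iii), the minimum of $L$ on $[a,\infty]$ is $L(b)$. For $u<a$, Lemma 1 gives

$$L(u)\ge\big(\beta(a)-\beta(b)\big)p(u)\ge\big(\beta(a)-\beta(b)\big)p(a)=L(a)\ge L(b).$$

Thus (3.2) holds for every $q_u$. Since $L(b)\le L(a)\le0$, it also holds, strictly, whenever $q(a)=0$.

Suppose that $0<q(a)<p(\infty)$, and choose $u$ with $p(u)=q(a)$. On $[-u,a]$ the ratio $q/q_u$ is log-concave and equals $1$ at $a$. The set where it is at least $1$ is therefore an interval with endpoints $z\le a$ and $a$. It follows that

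$$(x+u)(x-z)\big(q(x)-q_u(x)\big)\ge0\qquad\text{for almost every }x .$$

The two densities have the same mass and mean. Integration gives $v_q\ge v(u)$, with equality only if $q=q_u$ almost everywhere. This proves (3.2).

Suppose finally that $q(a)\ge p(\infty)$. The set $\{x\le a\mid q(x)\ge q_\infty(x)\}$ is an interval containing $a$. Hence either $q-q_\infty$, or $(x-z)(q-q_\infty)$ for some $z$, is nonnegative almost everywhere and has integral zero. So $q=q_\infty$ almost everywhere, and log-concavity gives $q(a)=p(\infty)$. Again (3.2) holds.

The equality case follows from these observations and the strict monotonicity in Lemma 1 (ii). ∎

## 4 The intersection of two orthants

For $A\in O(N)$, let $P_A(a,b)=\{x\in\mathbb R^N\mid\max x\le a,\ \max Ax\le b\}$.

**Theorem 3.** *For every $A\in O(N)$, all $a,b>0$ and every $\lambda\in\mathbb R^N$,*

$$\int_{P_A(a,b)}e^{\langle\lambda,x\rangle}\,d\gamma(x)\ \ge\ Z(a,b)^N .$$

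*The inequality is strict unless $-A$ is a permutation matrix.*

**Proof.** The substitution $x\mapsto Ax$ exchanges $a$ with $b$ and $A$ with $A^\top$, so we may assume $a\le b$. Let $u_1,\dots,u_N$ be the rows of $A$. If $u_j$ is a coordinate vector, the constraint $\langle u_j,x\rangle\le b$ is redundant, and we discard it. Call the remaining system $P(a,b)$; its normals are distinct. Put

$$G(a,b)=\min_\lambda\log\int_{P(a,b)}e^{\langle\lambda,x\rangle}\,d\gamma,\qquad D(a,b)=G(a,b)-N\log Z(a,b).$$

We will show that $D$ is nonnegative on the diagonal $a=b$, and that it does not increase along a flow which carries every point to the diagonal.

Let $\nu$ be the probability measure proportional to $e^{\langle\lambda,x\rangle}\gamma$ on $P(a,b)$, for the minimising $\lambda$. It is centred. Let $\pi_i$ and $\tilde\pi_j$ be the densities of $x_i$ and $\langle u_j,x\rangle$ under $\nu$, defined by integration over hyperplane sections. By Prékopa's theorem, $\pi_i$ is $a$-admissible and $\tilde\pi_j$ is $b$-admissible. Both bases are orthonormal, so the variances in either family add up to

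$$V:=\int\|x\|^2\,d\nu .$$

By Lemma 10 in the Appendix, $G$ is of class $C^1$ and

$$\partial_aG=\sum_i\pi_i(a),\qquad\partial_bG=\sum_{j\text{ kept}}\tilde\pi_j(b),\qquad a\,\partial_aG+b\,\partial_bG=N-V.\tag{4.1}$$

In dimension one, with the notation of Section 3, the same lemma gives

$$\partial_a\log Z=p,\qquad\partial_b\log Z=r,\qquad ap+br=1-v.\tag{4.2}$$

*The diagonal.* Let $a=b$. Lemma 2, summed over each basis, gives $V\ge\beta\,\partial_aG$ and $V\ge\beta\,\partial_bG$. By (4.1),

$$N\ge(a+\beta/2)(\partial_aG+\partial_bG).$$

Here $r=p$ and $v=\beta p$, so (4.2) reads $1=2p(a+\beta/2)$. Thus $\partial_aG+\partial_bG\le2Np$, and $D(a,a)$ is nonincreasing in $a$.

The set $P(a,a)$ contains the centred ball $B_a$ of radius $a$, so by symmetry $\log\gamma(B_a)\le G(a,a)\le0$. Hence $D(a,a)\to0$ as $a\to\infty$, and therefore $D(a,a)\ge0$.

Suppose that $D(a,a)=0$ for some $a$. Then $D$ vanishes on the rest of the diagonal, so $V=\beta\,\partial_aG$ at $(a,a)$. By Lemma 2, every $\pi_i$ equals $q_a$, whence $P(a,a)\subseteq[-a,a]^N$. On the other hand,

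$$\gamma(P(a,a))\ge e^{G(a,a)}=\gamma([-a,a]^N).$$

The two sets therefore coincide. Comparing their facets, we see that $-A$ is a permutation matrix.

*Off the diagonal.* Let $a\le b$. Summing (3.2) over the densities $\pi_i$ gives $V-Nv\ge\beta\,\partial_aD$. By (4.1) and (4.2), we also have $a\,\partial_aD+b\,\partial_bD=Nv-V$. Hence

$$(a+\beta)\,\partial_aD+b\,\partial_bD\le0.\tag{4.3}$$

Given $a_0<b_0$, solve

$$\dot a=a+\beta(a,b),\qquad\dot b=b$$

from $(a_0,b_0)$, for as long as $a<b$. The solution stays in a compact subset of $(0,\infty)^2$ on bounded time intervals. By Lemma 1 (ii) and (iii), the derivative of $\log(a/b)$ along it is $\beta/a\ge\frac23a_0^2$. It therefore reaches a point $(a_1,a_1)$ in finite time. By (4.3),

$$D(a_0,b_0)\ge D(a_1,a_1)\ge0,$$

and the last inequality is strict unless $-A$ is a permutation matrix. ∎

## 5 Optimal antithetics

### 5.1 Comparison with the sign flip

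**Theorem 4.** *A matrix $A\in O(N)$ satisfies (1.1) if and only if $A\in\mathcal C_N$. If $A\in\mathcal C_N$ and $-A$ is not a permutation matrix, the inequality is strict whenever $s+t>0$.*

**Proof.** Let $A\in\mathcal C_N$. There is nothing to prove if $s+t\le0$. Since $\Gamma_A(s,t)=\Gamma_{A^\top}(t,s)$ and $\mathcal C_N$ is closed under transposition, we may assume $-t<s\le t$.

Let $\mu$ be the mean of a standard normal variable conditioned to lie in $[-t,s]$. Then $\mu\le0$, and $a=s-\mu$ and $b=t+\mu$ are positive. The weight $e^{-\mu y}\varphi(y)=e^{\mu^2/2}\varphi(y+\mu)$ is centred on $[-b,a]$, so

$$Z(a,b)=e^{\mu^2/2}\big(\Phi(s)+\Phi(t)-1\big).$$

The row sums of $A$ are at least $-1$, so every component of $\mu A\mathbf 1$ is at most $-\mu$. Hence $\mu\mathbf 1+P_A(a,b)\subseteq P_A(s,t)$. Theorem 3 now gives

$$\Gamma_A(s,t)\ge e^{-N\mu^2/2}\int_{P_A(a,b)}e^{-\mu\langle\mathbf 1,y\rangle}\,d\gamma(y)\ge\big(\Phi(s)+\Phi(t)-1\big)^N,$$

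together with the claim about strictness.

Conversely, let $A\notin\mathcal C_N$. After a transposition, some row $u$ has sum $-\sigma<-1$. Take $s=-R$ and $t=R+1$, and write a point of $P_A(s,t)$ as $x=-R\mathbf 1+y$. The components of $y$ are nonpositive, so $\|x\|^2\ge NR^2+\|y\|^2$. Moreover $\langle u,y\rangle\le1-(\sigma-1)R$. Therefore

$$\Gamma_A(s,t)\le e^{-NR^2/2}\,\Phi\big(1-(\sigma-1)R\big).$$

In contrast, $\Gamma_{-\mathrm{Id}}(s,t)\ge\varphi(R+1)^N=e^{-NR^2/2-O(R)}$. So (1.1) fails for large $R$. ∎

To allow correlated returns, put

$$M_\eta(x):=\max x+\eta\bar x,\qquad\eta\ge0 .$$

This is the largest of the variables $x_i+\eta\bar x$. Under $\gamma$ they have a common pairwise correlation, which runs through $[0,1)$ as $\eta$ runs through $[0,\infty)$.

**Theorem 5.** *Let $h$ be monotone and let $f=h\circ M_\eta$ be square integrable. Assume either that $\eta=0$ and $A\in\mathcal C_N$, or that $\eta\ge0$ and $A\in O(N)$ satisfies $A\mathbf 1=-\mathbf 1$. Then*

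$$C_f(A)\ge C_f(-\mathrm{Id}).$$

*If $h$ is not constant on $(0,\infty)$, equality holds if and only if $-A$ is a permutation matrix.*

**Proof.** We may take $h$ nondecreasing. For $\eta=0$, apply Theorem 4 and Hoeffding's formula (Lemma 11).

Now let $A\mathbf 1=-\mathbf 1$. Then $A\in\mathcal C_N$ and $A$ preserves $\mathbf 1^\perp$. Write $\omega(x)=\max x-\bar x$. We have

$$\big(M_\eta(\xi),M_\eta(A\xi)\big)=\big(\omega(\xi)+(1+\eta)\bar\xi,\ \omega(A\xi)-(1+\eta)\bar\xi\big),$$

and $\bar\xi$ is independent of $(\omega(\xi),\omega(A\xi))$. The joint distribution function of this pair is therefore $\mathrm E[\Gamma_A(s-W,t+W)]$, where $W\sim\mathcal N(0,(2\eta+\eta^2)/N)$. Theorem 4 and Lemma 11 apply again.

If $-A$ is not a permutation matrix, the comparison of distribution functions is strict for $s,t>0$. This gives the strict inequality when $dh$ charges $(0,\infty)$. If $-A$ is a permutation matrix, then $f(A\xi)=f(-\xi)$. ∎

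Replacing $\xi$ by $-\xi$ gives the corresponding inequality for payoffs of the minimum.

**Corollary 6.** *If $A\in\mathcal C_N$, $h$ is monotone and $f(x)=h(\max x)$ is square integrable, then*

$$C_f(A)\ge-\frac1N\operatorname{Var}[f(\xi)].$$

*Equality holds for $A=-\mathrm{Id}$ and $h=\Phi$.*

**Proof.** By Theorem 5 we may take $A=-\mathrm{Id}$. This case is a known bound for order statistics (compare [16]), and we recall the argument. The uniform variables $\Phi(\xi_i)$ cut $[0,1]$ into $N+1$ exchangeable spacings $U_0,\dots,U_N$. With $g(u)=h(\Phi^{-1}(1-u))$, we have $f(\xi)=g(U_N)$ and $f(-\xi)=g(U_0)$. The bound follows from $\operatorname{Var}[\sum_kg(U_k)]\ge0$. For $h=\Phi$ this sum is constant. ∎

### 5.2 The whole orthogonal group

Let $H$ be the Householder reflection that exchanges $\mathbf n$ with the first coordinate vector. Explicitly,

$$(Hx)_1=\langle\mathbf n,x\rangle,\qquad(Hx)_j=x_j-\frac{\langle\mathbf n,x\rangle-x_1}{\sqrt N-1}\quad(j\ge2).\tag{5.1}$$

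**Theorem 7.** *For $s,t>0$ there is a constant $c_{s,t}$ such that, for all $N\ge2$,*

$$Z(s,t)^N\le\min_{A\in O(N)}\Gamma_A(s,t)\le\Gamma_{-H}(s,t)\le Z(s,t)^N\,e^{c_{s,t}\sqrt N}.$$

*In particular, if $s\ne t$, the minimum is exponentially smaller than $\Gamma_{-\mathrm{Id}}(s,t)$ as $N\to\infty$.*

**Proof.** The lower bound is Theorem 3 with $\lambda=0$. As $H$ is symmetric, we may assume $s\le t$. The minimiser $\kappa$ defining $Z(s,t)$ is then nonnegative.

Put $\varepsilon=(s+t)/(\sqrt N-1)$. By (5.1), every $x\in P_{-H}(s,t)$ satisfies

$$\sum_ix_i\ge-t\sqrt N,\qquad x_1\le s,\qquad-t-\varepsilon\le x_j\le s\quad(j\ge2).$$

Bound the indicator of the first condition by $\exp\big(\kappa(t\sqrt N+\sum_ix_i)\big)$ and integrate. This yields

$$\Gamma_{-H}(s,t)\le e^{\kappa(t\sqrt N+s)}\big(Z(s,t)+\varepsilon\big)^{N-1},$$

which is the required estimate. ∎

When the payoff is the best return itself, no restriction on $A$ is needed.

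**Theorem 8.** *For every $\eta\ge0$, the minimisers of $C_{M_\eta}$ on $O(N)$ are exactly the negatives of the $N!$ permutation matrices.*

**Proof.** Let $A\in O(N)$ and $\tau=-\langle\mathbf n,A\mathbf n\rangle$. If $\tau=1$, then $A\mathbf 1=-\mathbf 1$ and Theorem 5 applies. It suffices to show that a matrix with $\tau<1$ is strictly worse than some matrix $A_0$ with $A_0\mathbf 1=-\mathbf 1$.

Write $M_\eta(x)=(1+\eta)\bar x+\omega(x)$ as before. Since $\mathrm E[\nabla\omega(\xi)]=0$, the function $\omega$ is uncorrelated with all linear functions. Hence

$$C_{M_\eta}(A)=-\frac{(1+\eta)^2\tau}{N}+C_\omega(A).\tag{5.2}$$

Choose a unit vector $w\perp\mathbf n$ and a rotation $Q$ of the plane spanned by $\mathbf n$ and $w$ that sends $-A^\top\mathbf n$ to $\mathbf n$. Extend $Q$ by the identity on the orthogonal complement. Then $A_0=AQ^\top$ satisfies $A_0\mathbf 1=-\mathbf 1$.

The functions $\omega$ and $\omega\circ A_0$ do not depend on $\langle\mathbf n,x\rangle$. Expand them in normalised Hermite polynomials of $\langle w,x\rangle$. Their coefficients $\alpha_k$ and $\tilde\alpha_k$ are functions of the component of $x$ orthogonal to the plane. The vectors $\xi$ and $Q\xi$ share that component, and their $w$-components have correlation $\tau$. Thus

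$$C_\omega(A_0)-C_\omega(A)=\sum_{k\ge1}(1-\tau^k)\,\mathrm E[\alpha_k\tilde\alpha_k].\tag{5.3}$$

We have $\partial_w\omega(\xi)=w_I$, where the index $I$ of the largest component is uniformly distributed. So

$$\sum_kk\,\mathrm E[\alpha_k^2]=\mathrm E[(\partial_w\omega)^2]=\frac1N .$$

The same holds for $\tilde\alpha_k$, because $A_0w$ is also a unit vector orthogonal to $\mathbf n$.

Now $0\le1-\tau^k\le k(1-\tau)$, and the second inequality is strict for $k\ge2$. Some $\alpha_k$ with $k\ge2$ is nonzero, since $\omega$ tends to $+\infty$ at both ends of every line parallel to $w$. By the Cauchy–Schwarz inequality, (5.3) is strictly less than $(1-\tau)/N$. Together with (5.2), this gives $C_{M_\eta}(A)>C_{M_\eta}(A_0)$. ∎

**Remark 9.**

1. The minimisers in Theorem 8 occur in both connected components of $O(N)$. For this payoff, the choice of component discussed in [2] does not affect the minimum.
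2. We do not determine the minimum over all of $O(N)$ for a general monotone payoff. In particular, we leave open whether a matrix outside $\mathcal C_N$ can beat $-\mathrm{Id}$ for a call on the maximum.

## 6 Examples

### 6.1 Napoleon cliquet and best-of call

A one-coupon ***Napoleon cliquet*** with coupon level $k_0$ pays

$$\max\Big(0,\ k_0+\min_{1\le i\le N}\Big(\frac{S_{t_i}}{S_{t_{i-1}}}-1\Big)\Big).$$

In the Black–Scholes model with equally spaced dates, this is a monotone function of the smallest of $N$ independent standard normal variables. The condition $A\mathbf 1=-\mathbf 1$ says that the two simulated Brownian paths have opposite terminal values. By Theorem 5, neither such a matrix nor any other element of $\mathcal C_N$ improves on $-\mathrm{Id}$.

Corollary 6 limits the gain. With twelve monthly returns and any $A\in\mathcal C_{12}$, the variance of an antithetic pair is at least $11/12$ of that of an independent pair.

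Next consider a ***best-of call*** on $N$ Black–Scholes assets with equal spots, drifts and volatilities, and a common correlation in $[0,1)$. Simulate them with the symmetric square root of their covariance matrix. The payoff then has the form $h\circ M_\eta$, with $h$ nondecreasing and unbounded. For every strike, $-\mathrm{Id}$ is optimal among the matrices with $A\mathbf 1=-\mathbf 1$, and it is unique up to permutations.

### 6.2 A two-step digital

The restriction on $A$ in Theorem 5 cannot be removed, for any $N\ge2$. Fix $1<t<\sqrt N$ and $\alpha>0$, and let

$$f(x)=\alpha\,\mathbf 1_{\{\max x>-1\}}+\mathbf 1_{\{\max x>t\}} .$$

If $\max x\le-1$, then $(-Hx)_1\ge\sqrt N$ by (5.1). Hence $\Gamma_{-H}(-1,-1)=\Gamma_{-H}(-1,t)=0$. Since also $\Gamma_{-\mathrm{Id}}(-1,-1)=0$, Lemma 11 gives

$$C_f(-H)-C_f(-\mathrm{Id})\le-2\alpha\big(\Phi(t)-\Phi(1)\big)^N+1 .$$

This is negative for large $\alpha$. The conclusion persists when the two steps are replaced by close smooth monotone approximations.

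### 6.3 Ratchet

Theorem 5 does not extend to all symmetric, increasing and convex payoffs. Take $f(x)=\sum_i(x_i)_+$, an at-the-money ratchet in the driftless Bachelier model. For standard normal variables $X,Y$ with correlation $\rho$, the Hermite expansion gives

$$\operatorname{Cov}(X_+,Y_+)=\frac\rho4+\chi(\rho^2).$$

Here $\chi$ is a power series with nonnegative coefficients and $\chi(0)=0$. It is strictly convex on $[0,1]$, because $|x|$ is not a quadratic polynomial. Since $\sum_{i,j}A_{ij}\ge-N$ and $\sum_{i,j}A_{ij}^2=N$, Jensen's inequality gives

$$C_f(A)\ge-\frac N4+N^2\chi(1/N).$$

Equality holds exactly when $A\mathbf 1=-\mathbf 1$ and $\sqrt N\,A$ is a Hadamard matrix. Whenever such a matrix exists, it is an optimal antithetic. It then beats $-\mathrm{Id}$, whose covariance is $-N/4+N\chi(1)$. For $N=4$, an example is $A=\mathrm{Id}-\frac12\mathbf 1\mathbf 1^\top$.

## A Appendix

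We record the two auxiliary facts used above.

**Lemma 10.** *Let $n_1,\dots,n_m$ be distinct unit vectors in $\mathbb R^N$, where now $N\ge1$. For $z\in(0,\infty)^m$, put*

$$P(z)=\{x\mid\langle n_k,x\rangle\le z_k\text{ for all }k\},\qquad G(z)=\min_\lambda\log\int_{P(z)}e^{\langle\lambda,x\rangle}\,d\gamma .$$

*The minimiser is unique, and the corresponding probability measure $\nu$ on $P(z)$ is centred. Let $\pi_k$ be the density of $\langle n_k,x\rangle$ under $\nu$, given by integration over sections. Then $G$ is of class $C^1$, and*

$$\partial_kG=\pi_k(z_k),\qquad\sum_kz_k\,\partial_kG=N-\int\|x\|^2\,d\nu .$$

**Proof.** The set $P(z)$ contains a neighbourhood of the origin. The function being minimised is therefore coercive in $\lambda$. Its gradient is the barycentre of the tilted measure, and its Hessian is the covariance matrix, which is positive definite. This proves the first assertions.

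Let $F(x)=e^{\langle\lambda,x\rangle-\|x\|^2/2}$. By Fubini's theorem, the derivative of $\int_{P(z)}F$ in $z_k$ is the integral of $F$ over the section $\langle n_k,x\rangle=z_k$. No other bounding hyperplane coincides with this one, so the section integral is continuous in $(z,\lambda)$ by dominated convergence. The same holds for $xF$. By the implicit function theorem the minimiser is a $C^1$ function of $z$, and $\partial_kG$ may be computed with $\lambda$ held fixed.

Finally, differentiate $\int_{P(\tau z)}F=\tau^N\int_{P(z)}F(\tau x)\,dx$ at $\tau=1$ and use that $\nu$ is centred. ∎

**Lemma 11** (Hoeffding [6]; see also [3]). *Let $X,Y$ have continuous distribution functions. Let $h$ be nondecreasing, with $h(X)$ and $h(Y)$ square integrable. Then*

$$\operatorname{Cov}(h(X),h(Y))=\iint\big(P(X\le s,Y\le t)-P(X\le s)P(Y\le t)\big)\,dh(s)\,dh(t).$$

**Proof.** Let $(X',Y')$ be an independent copy of $(X,Y)$. Twice the covariance equals $\mathrm E[(h(X)-h(X'))(h(Y)-h(Y'))]$. Almost surely,

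$$h(X)-h(X')=\int\big(\mathbf 1_{\{X'\le s\}}-\mathbf 1_{\{X\le s\}}\big)\,dh(s),$$

and the integrand has constant sign. The same is true for $Y$, so Fubini's theorem applies and gives the formula. ∎
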